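# Counting Ballots: A Short Proof of Certified Poisoning Robustness for Multi-label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label classifier outputs several labels for one input, so a certificate against data poisoning should say how many correct labels survive an attack. PoisoningGuard gives such a certificate for bagging. Its proof relies on a multi-function Neyman–Pearson Lemma, on regions of prescribed probability, and on a worst-case analysis over sets of labels. In this work, we prove the same theorem, at full strength, without these tools. We let every possible subsample cast one ballot and leave the totals unnormalized. An attack then merely removes some ballots and inserts others, and the certificate follows from the pigeonhole principle and one chain of three inequalities. The same argument proves PoisoningGuard's second theorem, on Deep Partition Aggregation (DPA), and shows that the rounding in the first theorem is unnecessary.

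## 1 Introduction

In *multi-label classification*, an input has a set of correct labels, and a classifier is judged by how many of them appear among its $k$ predictions. A *data poisoning attack* tries to lower this number by tampering with the training examples. Ensemble defenses such as bagging (Jia et al., 2021) and DPA (Levine & Feizi, 2021) limit the damage by voting among classifiers that each see a small part of the data. Their original certificates concern a single predicted label.

PoisoningGuard (Anonymous, n.d.), abbreviated PG below, extends both certificates to sets of labels. Its main result, Theorem 1, bounds from below the number of correct labels that bagging predicts after at most $T$ examples are poisoned. Its Theorem 2 does the same for DPA.

However, the proof of Theorem 1 has many layers. It establishes a Neyman–Pearson Lemma for several functions, rounds the label probabilities so that certain regions exist, constructs those regions, and then optimizes over sets of labels. This is done for lower and upper bounds, and for joint and individual labels. Theorem 2 has a separate proof through a minimax problem.

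**Our contribution.** We observe that these layers disappear when votes are counted rather than averaged. Normalizing by the number of subsamples makes an untouched subsample change weight whenever the dataset changes size. Without normalization it contributes the same amount before and after the attack, and so it cancels. It remains to compare one set of rejected correct labels with one set of predicted incorrect labels. The pigeonhole principle supplies both sets, so no worst case has to be identified. In summary:

- We give a short, self-contained proof of PG's Theorem 1, for all three attack types and for deterministic or randomized learners.
- We obtain PG's Theorem 2 from the same lemma.
- We show that Theorem 1 also holds without rounding.

## 2 Background and Related Work

**Certificates for several labels.** Jia et al. (2020) certified top-$k$ predictions under Gaussian smoothing by bounding the total probability of a group of labels. MultiGuard (Jia et al., 2022b) introduced the certified intersection size, together with an argument by contraposition and a multi-function version of the lemma of Neyman & Pearson (1933). PORE (Jia et al., 2023) used this method for bagged recommender systems, and PG used it for bagged multi-label classifiers. We keep two ideas from these works: arguing by contraposition, and comparing averages over groups of labels. PG's proof of its Theorem 1 is the only earlier one we know.

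**Certificates by direct counting.** For a single label, it is known that the Neyman–Pearson Lemma can be avoided. Levine & Feizi (2020) argue directly for randomized ablation. Chen et al. (2020) do so for bagging, by separating the subsamples that contain only untouched examples, and they also remove the rounding terms of Jia et al. (2021). DPA is proved by counting changed votes. The closest argument to ours is PG's proof for DPA, which uses the fact that one classifier gives at most $\min(t,k_b)$ votes to any $t$ labels, where $k_b$ is the number of labels it outputs. Our proof combines that fact with the separation used by Chen et al. What we add is the reduction of the multi-label bagging theorem to a ballot count, and a direct choice of the two sets to compare.

**Unified views of ensemble defenses.** Jia et al. (2022a) discuss certified defenses in terms of corrupted voters, and PORE notes that a bagging probability is a fraction of all possible base models. Wang et al. (2022) relate deterministic and randomized aggregation. Rose & Oprea (2026) treat subsampling combined with noise through $f$-divergences. The last two works certify a single predicted label.

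## 3 Our Design

### 3.1 Problem Formulation

**Data poisoning attacks.** The clean dataset $\mathcal D_{tr}$ has $n$ examples. Fix one attack type: *modification*, *addition*, or *deletion*. Let $\mathcal S_p(T,\mathcal D_{tr})$ consist of the datasets reachable by at most $T$ operations of that type. For bagging we take $T\le n$ for modification and $T<n$ for deletion, as PG's formulas presuppose.

**Certified intersection size.** There are $C$ labels. A testing input $\mathbf x$ has a set $L$ of $M$ correct labels. Base classifiers output $k_b\ge1$ labels. The ensemble outputs the $k$ labels with the highest scores, with ties broken arbitrarily. We want a number $R(\mathbf x,T)$ such that at least that many labels of $L$ are output for every $\mathcal D_p\in\mathcal S_p(T,\mathcal D_{tr})$.

Each theorem defines $R(\mathbf x,T)$ as the largest $r\in\{1,\dots,\min(M,k)\}$ satisfying a constraint, or as $0$ if there is none. Throughout, we write

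$$q=k-r+1,\qquad \kappa_t=\min(t,k_b).$$

The constraints refer to $q$ incorrect labels. If fewer than $q$ exist, every output contains at least $r$ correct labels, and we regard the constraint as satisfied.

### 3.2 Reducing Bagging (Jia et al., 2021) to Ballot Counting

**Ensemble classifier.** Let $\mathcal X$ be a list of $m$ examples drawn uniformly with replacement from $\mathcal D_{tr}$. An arbitrary, possibly randomized, learner trained on $\mathcal X$ outputs a set $g(\mathbf x;\mathcal X)$ of $k_b$ labels. Put $p_l=\Pr(l\in g(\mathbf x;\mathcal X))$. The ensemble output $G(\mathbf x;\mathcal D_{tr})$ consists of $k$ labels with the largest $p_l$. Sampling from $\mathcal D_p$ instead defines $p'_l$ and $G(\mathbf x;\mathcal D_p)$.

**Deriving the certified intersection size.** Regard the $n^m$ possible lists as voters, so that label $l$ has score $n^mp_l$. If the poisoned dataset has $n_p$ examples, of which $e$ are untouched, then $n^m-e^m$ voters leave and $n_p^m-e^m$ arrive. Each of them changes the total score of any $t$ labels by at most $\kappa_t$. Moreover, a group of rejected labels cannot have a higher average score than a group of predicted labels. These two facts give the theorem.

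**Theorem 1** (Certified Intersection Size; PG, Theorem 1). *Let $\underline{p_u}\le p_u$ for $u\in L$ and $\overline p_v\ge p_v$ for $v\notin L$. Define*

$$p_u^\#=\frac{k_b}{n^m}\Big\lfloor \underline{p_u}\,\frac{n^m}{k_b}\Big\rfloor,\qquad p_v^*=\frac{k_b}{n^m}\Big\lceil \overline p_v\,\frac{n^m}{k_b}\Big\rceil .$$

*List $L$ as $l_1,\dots,l_M$ in non-increasing order of $p^\#$, and the other labels as $s_1,\dots,s_{C-M}$ in non-increasing order of $p^*$. Let $(e,n_p)$ be $(n-T,n)$ for modification, $(n,n+T)$ for addition, and $(n-T,n-T)$ for deletion. Let $R(\mathbf x,T)$ be the largest $r$ such that*

$$
\begin{aligned}
&\frac{n^m}{n_p^m}\max\left\{\max_{1\le t\le M-r+1}\frac1t\left(\sum_{i=r}^{r+t-1}p^\#_{l_i}-k_b\Big(1-\frac{e^m}{n^m}\Big)\right),\ \ p^\#_{l_r}-1+\frac{e^m}{n^m}\right\}\\
&\quad>\min\left\{\min_{1\le t\le q}\frac1t\left(\frac{n^m}{n_p^m}\sum_{j=q-t+1}^{q}p^*_{s_j}+k_b\Big(1-\frac{e^m}{n_p^m}\Big)\right),\ \ \frac{n^m}{n_p^m}\,p^*_{s_q}+1-\frac{e^m}{n_p^m}\right\}.
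\end{aligned}\tag{1}
$$

*Then $|G(\mathbf x;\mathcal D_p)\cap L|\ge R(\mathbf x,T)$ for every $\mathcal D_p\in\mathcal S_p(T,\mathcal D_{tr})$.*

*Proof.* See Appendix A. $\square$

**Removing the rounding.** The proof uses only that $p^\#$ and $p^*$ are sorted lower and upper bounds. The theorem therefore remains true with $\underline p$ and $\overline p$ in their place. This never weakens the certificate, although each bound moves by less than $k_b/n^m$.

### 3.3 Reducing DPA (Levine & Feizi, 2021) to Ballot Counting

**Ensemble classifier.** A fixed hash function assigns each example to one of $N$ parts, and a base classifier $h_j$ is trained on part $j$. As usual for DPA, $h_j$ is determined by the contents of its part, with any random seeds fixed. Let $n_l$ count the indices $j$ with $l\in h_j(\mathbf x)$. The output $H(\mathbf x;\mathcal D_{tr})$ consists of $k$ labels with the largest $n_l$.

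**Deriving the certified intersection size.** The voters are now the $N$ parts. Only the number of affected voters differs from Section 3.2.

**Theorem 2** (Certified Intersection Size; PG, Theorem 2). *List $L$ as $l_1,\dots,l_M$ and the other labels as $s_1,\dots,s_{C-M}$, each in non-increasing order of $n_l$. Let $\tilde T=2T$ for modification and $\tilde T=T$ otherwise. Let $R(\mathbf x,T)$ be the largest $r$ such that*

$$\max_{1\le t\le M-r+1}\frac1t\left(\sum_{i=r}^{r+t-1}n_{l_i}-\kappa_t\tilde T\right)>\min_{1\le t\le q}\frac1t\left(\sum_{j=q-t+1}^{q}n_{s_j}+\kappa_t\tilde T\right).\tag{2}$$

*Then $|H(\mathbf x;\mathcal D_p)\cap L|\ge R(\mathbf x,T)$ for every $\mathcal D_p\in\mathcal S_p(T,\mathcal D_{tr})$.*

*Proof.* See Appendix B. $\square$

PG's printed statement orders the $l_i$ by $p^\#$, which is not defined for DPA. We order them by $n_l$, as PG's proof does.

## 4 Evaluation

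The certificates are unchanged, so we report no experiments. We compare the proofs and work through a small example.

**Comparing with the existing proof.** The table lists the steps of PG's Appendices A and B, with PG's equation numbers.

| Step in PG | In this paper |
|---|---|
| Multi-function Neyman–Pearson Lemma (11–20) | Not needed, because untouched ballots cancel |
| Probabilities of three subspaces (21–24) | A count of removed and inserted ballots |
| Rounding and construction of regions (27–36, 44–50) | Not needed |
| Worst case over label sets and their subsets (37–40, 45–52) | Two sets chosen by pigeonhole |
| Separate bounds for individual labels (41, 53) | The case $t=1$ |
| Minimax problem for DPA (60–72) | The same lemma as for bagging |

**A worked example.** Let $n=10$, $m=2$, $C=4$, $k_b=1$, $k=2$ and $L=\{1,2\}$. Suppose the learner outputs a uniformly random label of $\{1,2\}$ if all its examples belong to $\mathcal D_{tr}$, and of $\{3,4\}$ otherwise. The clean scores are $(50,50,0,0)$.

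Two modifications replace at most $100-64=36$ ballots. Single labels certify nothing, since $50-36<36$. Pairs certify $r=1$, since $(100-36)/2>36/2$.

Three modifications can replace $51$ ballots, and the constraint fails. Here it must fail: replacing three examples by new ones gives scores $(24.5,24.5,25.5,25.5)$, and both correct labels are lost.

## 5 Conclusion

Both PoisoningGuard certificates are instances of one fact about removing and inserting ballots in a top-$k$ vote. Its proof needs only the pigeonhole principle and a comparison of two averages.

## References

Anonymous. PoisoningGuard: Provable defense against data poisoning attacks to multi-label classification. Manuscript, n.d.

R. Chen, J. Li, C. Wu, B. Sheng, and P. Li. A framework of randomized selection based certified defenses against data poisoning attacks. arXiv:2009.08739, 2020.

J. Jia, X. Cao, B. Wang, and N. Z. Gong. Certified robustness for top-k predictions against adversarial perturbations via randomized smoothing. In *ICLR*, 2020.

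J. Jia, X. Cao, and N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. In *AAAI*, 2021.

J. Jia, Y. Liu, X. Cao, and N. Z. Gong. Certified robustness of nearest neighbors against data poisoning and backdoor attacks. In *AAAI*, 2022a.

J. Jia, W. Qu, and N. Z. Gong. MultiGuard: Provably robust multi-label classification against adversarial examples. In *NeurIPS*, 2022b.

J. Jia, Y. Liu, Y. Hu, and N. Z. Gong. PORE: Provably robust recommender systems against data poisoning attacks. arXiv:2303.14601, 2023.

A. Levine and S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. In *AAAI*, 2020.

A. Levine and S. Feizi. Deep partition aggregation: Provable defense against general poisoning attacks. In *ICLR*, 2021.

J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A*, 231:289–337, 1933.

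E. Rose and A. Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934, 2026.

W. Wang, A. Levine, and S. Feizi. Improved certified defenses against data poisoning with (deterministic) finite aggregation. In *ICML*, 2022.

## A Proof of Theorem 1

A *ballot* is a vector in $[0,1]^C$ whose entries sum to at most $k_b$. The *score vector* of a finite family of ballots is their sum. For a vector $w$ and a set $S$ of labels, write $w(S)=\sum_{l\in S}w_l$.

**Lemma 1.** *Suppose that removing at most $a$ ballots and inserting at most $b$ ballots changes a score vector from $w$ to $w'$. Let $P$ be a set of $k$ labels with the largest entries of $w'$. List $L$ as $l_1,\dots,l_M$ and the other labels as $s_1,\dots,s_{C-M}$. Let $(\alpha_i)$ and $(\beta_j)$ be non-increasing sequences with $\alpha_i\le w_{l_i}$ and $w_{s_j}\le\beta_j$.*

*If $|P\cap L|<r\le\min(M,k)$, then $q=k-r+1\le C-M$, and for all $1\le t\le M-r+1$ and $1\le t'\le q$,*

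$$\frac1t\left(\sum_{i=r}^{r+t-1}\alpha_i-\kappa_t\,a\right)\le\frac1{t'}\left(\sum_{j=q-t'+1}^{q}\beta_j+\kappa_{t'}\,b\right).\tag{3}$$

*Proof.* At most $r-1$ of the labels $l_1,\dots,l_{r+t-1}$ lie in $P$. Choose a set $U$ of $t$ of them outside $P$. Since $(\alpha_i)$ is non-increasing, $w(U)\ge\sum_{i=r}^{r+t-1}\alpha_i$.

At least $q$ of the labels $s_j$ lie in $P$. Hence $q\le C-M$, and we can choose a set $V\subseteq P$ of $t'$ labels $s_j$ with $j>q-t'$. Since $(\beta_j)$ is non-increasing, $w(V)\le\sum_{j=q-t'+1}^{q}\beta_j$.

Every ballot $z$ satisfies $0\le z(S)\le\kappa_{|S|}$ for every set $S$ of labels. This gives the two outer inequalities in

$$\frac{w(U)-\kappa_t\,a}{t}\ \le\ \frac{w'(U)}{t}\ \le\ \frac{w'(V)}{t'}\ \le\ \frac{w(V)+\kappa_{t'}\,b}{t'}.$$

The middle inequality holds because $V$ lies inside $P$ and $U$ lies outside it. Equation 3 follows. $\square$

**Counting the ballots.** Give each ordered $m$-tuple $\mathcal E$ of entries of a dataset the ballot

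$$z_l=\Pr\big(l\in g(\mathbf x;\mathcal E)\big),\qquad l=1,\dots,C,$$

where the probability is over the learner's own randomness. Duplicate examples count as different entries. The coordinates of $z$ sum to $k_b$, so $z$ is a ballot. The score vectors of $\mathcal D_{tr}$ and $\mathcal D_p$ are $w=n^mp$ and $w'=|\mathcal D_p|^mp'$. Thus $P=G(\mathbf x;\mathcal D_p)$ consists of $k$ labels with the largest entries of $w'$.

A tuple of untouched entries casts the same ballot for both datasets. An attack with $T'\le T$ operations therefore has the following effect.

| Attack | Ballots removed | Ballots inserted |
|---|---|---|
| Modification | $n^m-(n-T')^m$ | $n^m-(n-T')^m$ |
| Addition | $0$ | $(n+T')^m-n^m$ |
| Deletion | $n^m-(n-T')^m$ | $0$ |

Each count is largest at $T'=T$. Since $p^\#_u\le p_u$ and $p_v\le p_v^*$, Lemma 1 applies with

$$a=n^m-e^m,\qquad b=n_p^m-e^m,\qquad \alpha_i=n^mp^\#_{l_i},\qquad \beta_j=n^mp^*_{s_j}.$$

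**Deriving the constraint.** Multiplied by $n_p^m$, Equation 1 reads

$$\max\left\{\max_{t}\frac1t\left(\sum_{i=r}^{r+t-1}\alpha_i-k_ba\right),\ \alpha_r-a\right\}>\min\left\{\min_{t'}\frac1{t'}\left(\sum_{j=q-t'+1}^{q}\beta_j+k_bb\right),\ \beta_q+b\right\},\tag{4}$$

with $t$ and $t'$ ranging as in Lemma 1. Suppose $|P\cap L|<r$. Because $\kappa_t\le k_b$ and $\kappa_1=1$, Equation 3 shows that every term on the left of Equation 4 is at most every term on the right, so Equation 4 fails. Hence every $r$ that satisfies the constraint has $|P\cap L|\ge r$. $\square$

## B Proof of Theorem 2

Let part $j$ cast the indicator vector of $h_j(\mathbf x)$ as its ballot, so that $w_l=n_l$. An addition or deletion changes one part, and a modification changes at most two. The attack therefore replaces at most $\tilde T$ ballots.

Apply Lemma 1 with $a=b=\tilde T$, $\alpha_i=n_{l_i}$, $\beta_j=n_{s_j}$ and $P=H(\mathbf x;\mathcal D_p)$. If $|P\cap L|<r$, then Equation 3 holds for all $t$ and $t'$, so Equation 2 fails. Hence every $r$ that satisfies the constraint has $|P\cap L|\ge r$. $\square$
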